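# 2-Stage robust MILP without full recourse: a short proof for integer decisions, a correction for mixed-integer decisions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the penalty method of Billionnet, Costa and Poirion for two-stage robust linear problems that lack the full recourse property. The setting is theirs: integer data, nonnegative costs, continuous recourse, budgeted right-hand side uncertainty and a known upper bound on the optimal value. For integer decision variables, we give a short proof of their exactness theorem, with the same penalty and, as in their paper, an integer worst scenario. For mixed-integer decision variables, we show that their statement is false, however large the penalty. We then change the penalized program so that the worst cost and the worst violation are charged separately, and prove it exact with their penalty. Both exactness results come from one averaging argument on the vertices of a polyhedron.

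## 1 Introduction

In a two-stage robust problem, some variables are fixed before the data are known, and the recourse variables are fixed afterwards. Many solution methods require the "full recourse property": every first-stage decision admits a recourse in every scenario. Billionnet, Costa and Poirion [4] proposed to enforce this property by adding artificial recourse variables of unit cost $M/\varepsilon$, where $M$ bounds the optimal value. Their main result says that the optimal solutions do not change once $\varepsilon$ is below an explicit threshold.

They treat integer decisions in Proposition 4, by examining the basic and then the non-basic optimal solutions of the recourse problem. They treat mixed-integer decisions in Propositions 5 and 6, by a longer argument based on Lagrangian duality. (We use the numbering of their manuscript, where these appear in Section 6.1 and Annex 1.)

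Exact penalties for single-stage mixed-integer programs were later studied in [3, 6, 7, 9]. These works give the existence of a finite penalty and, in [7, 9], one of polynomial size. Lefebvre and Subramanyam [10] refute and correct a closed-form multiplier in a different two-stage method. Ayoub and Poss [1] avoid penalties by treating the second stage as a feasibility problem, and Bertsimas and Shtern [2] discuss the worst constraint violation as a feasibility test.

Our proof rests on one observation: a nonnegative vector that almost satisfies an integer system lies above a slightly shrunk exact solution. Since costs are nonnegative, a violation can then save only a proportional share of the cost, and the penalty exceeds this saving. The exactness proofs need no duality, no slack variables and no distinction between basic and non-basic solutions. The observation is a one-sided, multiplicative relative of Hoffman's error bound [8]. Its determinant estimate is the classical one, also used in [4].

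The mixed-integer statement of [4] cannot be proved as it stands, because it is false. We know of no earlier mention of this. We give a counterexample and prove the statement, with the same threshold, for a modified program. The modification uses the epigraph variable and the violation measure familiar from [1, 2].

Section 2 fixes the notation and Section 3 proves the observation above. Section 4 deals with integer decisions. Section 5 contains the counterexample and the corrected result. Section 6 checks that the modified program can still be solved by constraint generation. An annex gives a threshold independent of the number of scenarios.

## 2 The robust problem and its penalized form

Let $A\in\mathbb Z^{T\times p}$, $B\in\mathbb Z^{T\times q}$, $C\in\mathbb Z^{n\times p}$, $b\in\mathbb Z^n$, $\alpha\in\mathbb N^p$ and $\beta\in\mathbb N^q$. As in [4], rational data are first scaled to integers. Transposes are omitted, vectors are compared componentwise, and $\mathbf 1$ is the all-ones vector. The decisions form the set

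$$X=\{x=(x^1,x^2)\in\mathbb N^{p_1}\times\mathbb R_+^{p_2}:\ Cx\ge b\},$$

which we assume nonempty. We split $A=(A_1,A_2)$ and $C=(C_1,C_2)$ accordingly. Given $\bar d\in\mathbb Z^T$, $\Delta\in\mathbb N^T$ and an integer $\bar\delta$ with $1\le\bar\delta\le T$, the scenarios form the set

$$\mathfrak D=\Big\{d:\ d_t=\bar d_t+\delta_t\Delta_t,\ 0\le\delta_t\le1\ (t=1,\dots,T),\ \sum_t\delta_t\le\bar\delta\Big\}.$$

Let $M>0$, $\varepsilon>0$ and $K=M/\varepsilon$. The recourse program and its penalized form are

$$
R(x,d)\left|\begin{array}{l}\min\ \beta y\\ By\ge d-Ax\\ y\ge0\end{array}\right.
\qquad\qquad
R_\varepsilon(x,d)\left|\begin{array}{l}\min\ \beta y+K\sum_t w_t\\ By+w\ge d-Ax\\ y,w\ge0.\end{array}\right.
$$

Write $v(\cdot)$ for the optimal value of a program, equal to $+\infty$ if the program is infeasible, and put

$$F(x)=\alpha x+\max_{d\in\mathfrak D}v(R(x,d)),\qquad F_\varepsilon(x)=\alpha x+\max_{d\in\mathfrak D}v(R_\varepsilon(x,d)).$$

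The robust problem $PR$ is to minimize $F$ on $X$. The penalized problem $PR_\varepsilon$ of [4] is to minimize $F_\varepsilon$ on $X$. Taking $w=0$ shows that $F_\varepsilon\le F$.

Let $d^1,\dots,d^S$, with $S=\binom T{\bar\delta}$, be the scenarios in which $\bar\delta$ of the $\delta_t$ equal 1 and the others equal 0. They are integer vectors. The polytope of admissible $\delta$ has 0-1 vertices, so every scenario lies below a convex combination of the $d^s$. Hence

$$\max_{d\in\mathfrak D}g(d)=\max_{1\le s\le S}g(d^s)\quad\text{for every convex nondecreasing }g. \tag{1}$$

This applies to the optimal value of each recourse program in this paper.

An optimal solution $(x^*,d^*,y^*,w^*)$ of $PR_\varepsilon$ consists of a minimizer $x^*$ of $F_\varepsilon$, a worst scenario $d^*$ for $x^*$, and an optimal solution of $R_\varepsilon(x^*,d^*)$. As in [4], $d^*$ is taken to be an integer vector, which (1) allows. Optimal solutions $(x^*,d^*,y^*)$ of $PR$ are defined likewise.

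Finally, let $l$ be the maximum of 1 and the absolute values of the entries of $A_2$, $B$ and $C_2$, and let

$$H_N=l^NN^{N/2}.$$

The threshold of [4] is $\varepsilon<1/H_T$ when $p_2=0$. In the mixed-integer case it is $\varepsilon<1/H_{ST+n}$, where [4] counts one more scenario than we do, so our hypothesis is slightly weaker.

## 3 Removing a small violation

We first show how to pass from an approximate solution to an exact one.

**Proposition 1.** *Let $G$ be an integer matrix with at most $N$ rows and with entries at most $l$ in absolute value. Let $h$ be an integer vector and $e$ a 0-1 vector. If $u\ge0$ and $0\le\omega<1/H_N$ satisfy $Gu+\omega e\ge h$, then there is $\hat u\ge0$ such that*

$$G\hat u\ge h\qquad\text{and}\qquad(1-H_N\omega)\,\hat u\le u.$$

*Proof.* Consider the polyhedron $\{(u',\omega')\ge0:\ Gu'+\omega'e\ge h\}$. The nonzero coordinates of a vertex solve a nonsingular square integer system of order at most $N$. Its determinant is at most $H_N$ in absolute value, by Hadamard's inequality. By Cramer's rule, each nonzero coordinate is therefore at least $1/H_N$.

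The polyhedron lies in the nonnegative orthant, so each of its points is a convex combination of vertices plus a nonnegative vector [12, Chapter 8]. Write $(u,\omega)\ge\sum_i\mu_i(u^i,\omega^i)$ accordingly. The vertices with $\omega^i>0$ have $\omega^i\ge1/H_N$, so their total weight is at most $H_N\omega$. Those with $\omega^i=0$ thus have total weight $\mu\ge1-H_N\omega>0$. Their weighted average $\hat u$ satisfies $G\hat u\ge h$ and $0\le\mu\hat u\le u$. □

Removing a violation $\omega$ thus multiplies the cost by at most $1/(1-H_N\omega)$. This is cheaper than paying the penalty. Indeed, suppose that $\varepsilon<1/H_N$, $a\ge0$, $\omega>0$ and $c=a+K\omega\le M$. Then $\omega\le\varepsilon$ and $K>H_NM\ge H_Nc$, so

$$\omega<\frac1{H_N}\qquad\text{and}\qquad\frac{a}{1-H_N\omega}=\frac{c-K\omega}{1-H_N\omega}<c. \tag{2}$$

## 4 The problem with integer decision variables

When $x$ and $d$ are integer vectors, Proposition 1 applies directly to the recourse program. This gives Proposition 4 of [4].

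**Proposition 2.** *Let $p_2=0$ and $\varepsilon<1/H_T$. Then $F_\varepsilon(x)=F(x)$ for every $x\in X$ with $F_\varepsilon(x)\le M$.*

*If $PR$ has an optimal solution of value at most $M$, then $PR$ and $PR_\varepsilon$ have the same value and the same optimal decisions. Moreover, every optimal solution $(x^*,d^*,y^*,w^*)$ of $PR_\varepsilon$ (with $d^*$ integer) has $w^*=0$, and $(x^*,d^*,y^*)$ is optimal for $PR$.*

*Proof.* Let $F_\varepsilon(x)\le M$ and let $d\in\mathfrak D$ be an integer vector. Let $(y,w)$ be any optimal solution of $R_\varepsilon(x,d)$, of cost $c\le M$. Suppose that $\omega=\sum_tw_t>0$. Since $By+\omega\mathbf 1\ge d-Ax$, Proposition 1 and (2) give $\hat y\ge0$ with

$$B\hat y\ge d-Ax\qquad\text{and}\qquad\beta\hat y\le\frac{\beta y}{1-H_T\omega}<c.$$

Then $(\hat y,0)$ is cheaper than $(y,w)$, a contradiction. So $w=0$, the vector $y$ is optimal for $R(x,d)$, and the two recourse programs have the same value. By (1), $F_\varepsilon(x)=F(x)$.

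As $F_\varepsilon\le F$, the two functions agree wherever either is at most $M$. If $\min_XF\le M$, they therefore have the same minimum and the same minimizers. The first paragraph, applied to $(x^*,d^*)$, shows that $w^*=0$ and that $y^*$ is optimal for $R(x^*,d^*)$. Since $\alpha x^*+\beta y^*=F(x^*)$, the scenario $d^*$ is also a worst one in $PR$. □

In particular, if $PR$ is infeasible then $F_\varepsilon>M$ on $X$, so infeasibility is detected.

## 5 The problem with mixed-integer decision variables

### 5.1 A counterexample

Proposition 6 of [4] asserts the same conclusions about optimal solutions when $p_2>0$. Consider the instance with one continuous decision $x\ge0$, one recourse variable $y\ge0$, cost $x+y$, and

$$x\ge d_1,\qquad y\ge d_2,\qquad\mathfrak D=\{d\in\mathbb R_+^2:\ d_1+d_2\le1\}.$$

Here $T=2$, $\bar d=0$, $\Delta=(1,1)$ and $\bar\delta=1$. The robust problem forces $x\ge1$, and $v(PR)=2$.

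**Proposition 3.** *In this instance, for every $K>1$, the only optimal decision of $PR_\varepsilon$ is $x^*=1-1/K$. It is infeasible for $PR$, and $v(PR_\varepsilon)=2-1/K$.*

*Proof.* The penalized recourse costs $K\max(1-x,0)$ in scenario $(1,0)$ and costs $1$ in scenario $(0,1)$. By (1),

$$F_\varepsilon(x)=x+\max\{K(1-x),\,1\}.$$

This function is strictly decreasing up to $1-1/K$ and strictly increasing afterwards. □

Every choice allowed in [4] has $M\ge2$ and $\varepsilon<1$, hence $K>2$. The scenario $(1,0)$ is a worst one for $x^*$, and it has $w_1^*=1/K>0$. So Propositions 5 and 6 of [4] fail, and no smaller threshold would repair them.

The reason is that a violation is free as long as its scenario is not the most expensive one. The proof in [4] breaks where a minimizer of the Lagrangian relaxation is taken to be optimal for the original program. In our instance, the multipliers $1/K$ and $1-1/K$ of the two scenarios are optimal. Every $x\in[0,1]$ minimizes the resulting Lagrangian, but only $x^*$ is optimal.

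### 5.2 An exact penalized program

We now let the first stage choose a budget $z\ge0$ for the recourse cost, and we measure the worst violation within this budget:

$$W(x,z)=\max_{d\in\mathfrak D}\ \min\Big\{\sum_tw_t:\ By+w\ge d-Ax,\ \beta y\le z,\ y,w\ge0\Big\}.$$

The modified program is

$$
PZ_\varepsilon\left|\begin{array}{l}\min\ \alpha x+z+K\,W(x,z)\\ x\in X,\ z\ge0.\end{array}\right.
$$

It is a two-stage robust problem of the same type as $PR$. It has the full recourse property, since $y=0$ is always allowed. By definition,

$$W(x,z)=0\iff F(x)\le\alpha x+z. \tag{3}$$

This time we apply Proposition 1 to all the continuous variables together.

**Proposition 4.** *Let $N=ST+n$, $x\in X$ and $z\ge0$. If $W(x,z)\le\omega<1/H_N$, then some $\hat x\in X$ satisfies $(1-H_N\omega)F(\hat x)\le\alpha x+z$.*

*Proof.* There are $y^1,\dots,y^S\ge0$ with $\beta y^s\le z$ such that

$$
\begin{aligned}
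A_2x^2+By^s+\omega\mathbf 1&\ge d^s-A_1x^1,\qquad s=1,\dots,S,\\
C_2x^2&\ge b-C_1x^1.
\end{aligned}\tag{4}
$$

These are $N$ inequalities in $u=(x^2,y^1,\dots,y^S)$, with integer right-hand sides. Let $(\hat x^2,\hat y^1,\dots,\hat y^S)$ be given by Proposition 1, and put $\hat x=(x^1,\hat x^2)$. Then $\hat x\in X$, and $\hat y^s$ is feasible for $R(\hat x,d^s)$. Since $\alpha,\beta\ge0$,

$$(1-H_N\omega)(\alpha\hat x+\beta\hat y^s)\le\alpha x+\beta y^s\le\alpha x+z\qquad\text{for every }s.$$

We conclude by (1). □

Exactness now follows from (2).

**Proposition 5.** *Let $N=ST+n$ and $\varepsilon<1/H_N$. If $PR$ has an optimal solution of value at most $M$, then $v(PZ_\varepsilon)=v(PR)$, and the optimal solutions of $PZ_\varepsilon$ are exactly the pairs $(x^*,z^*)$ with $x^*$ optimal for $PR$ and $z^*=v(PR)-\alpha x^*$. They all satisfy $W(x^*,z^*)=0$.*

*If $PR$ is infeasible, every solution of $PZ_\varepsilon$ costs more than $M$.*

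*Proof.* Let $(x,z)$ have cost $c\le M$ in $PZ_\varepsilon$, and put $\omega=W(x,z)$. If $\omega=0$, then $F(x)\le c$ by (3). If $\omega>0$, then Proposition 4 and (2), with $a=\alpha x+z$, give $\hat x\in X$ with $F(\hat x)<c$.

In both cases $PR$ is feasible and $v(PR)\le c$. Equality requires $\omega=0$ and $F(x)=\alpha x+z=v(PR)$. Conversely, if $x^*$ is optimal for $PR$, then by (3) the pair $(x^*,v(PR)-\alpha x^*)$ has $W=0$ and cost $v(PR)$. □

At an optimum of $PZ_\varepsilon$, every optimal recourse therefore has $w=0$, in every scenario. Its part $y$ is a true recourse of cost at most $z^*$, and it is an optimal one when the scenario is a worst one for $PR$.

Proposition 4 also shows what remains true of the unmodified program.

**Proposition 6.** *If $N=ST+n$, $\varepsilon<1/H_N$ and $v(PR)\le M$, then*

$$(1-H_N\varepsilon)\,v(PR)\le v(PR_\varepsilon)\le v(PR).$$

*Proof.* The second inequality follows from $F_\varepsilon\le F$. For the first, we need only consider $x\in X$ with $F_\varepsilon(x)\le M$. Put $z=F_\varepsilon(x)-\alpha x$. In each scenario, an optimal penalized recourse has $\beta y\le z$ and $K\sum_tw_t\le M$. So $W(x,z)\le\varepsilon$, and Proposition 4 gives $(1-H_N\varepsilon)v(PR)\le F_\varepsilon(x)$. □

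By Proposition 3, an error of order $\varepsilon$ does occur.

## 6 Solving the modified program

We check that the constraint generation method of [4] carries over to $PZ_\varepsilon$, taking $K$ rational. Dualize the inner minimization in $W$, and restrict $\delta$ to 0-1 vectors, which (1) allows. Then $W(x,z)$ is the value of

$$
LW(x,z)\left|\begin{array}{l}
\max\ \lambda(\bar d-Ax)+\Delta\nu-\mu z\\
\lambda B\le\mu\beta,\quad\mu\ge0\\
0\le\nu\le\lambda\le\mathbf 1,\quad\nu\le\delta\\
\sum_t\delta_t\le\bar\delta,\quad\delta\in\{0,1\}^T.
\end{array}\right.
$$

Here $\nu_t$ stands for $\delta_t\lambda_t$, and the linearization is valid because $\Delta\ge0$ and $\lambda\le\mathbf 1$. This program is essentially the separation problem of [1].

Its feasible set is a union of finitely many pointed polyhedra, one for each $\delta$, and does not depend on $(x,z)$. Its value is finite, hence attained at a vertex of one of them. So $W$ is the maximum of finitely many affine functions of $(x,z)$, one for each vertex.

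The master problem minimizes $\alpha x+z+K\eta$ over $x\in X$ and $z,\eta\ge0$, with $\eta$ at least each affine function generated so far. It is a feasible rational MILP bounded below, and every such program has an optimal solution [11]. Let $(x,z,\eta)$ be one.

If $W(x,z)\le\eta$, then $(x,z)$ is optimal for $PZ_\varepsilon$, because the master problem is a relaxation. Otherwise an optimal vertex of $LW(x,z)$ gives an affine function that was not yet present, and we add it. The method therefore stops after finitely many steps. Under the hypotheses of Proposition 5, it solves $PR$ or detects its infeasibility.

## Annex: a threshold independent of the number of scenarios

The number $S$ can be exponential in $T$. We remove it with Helly's theorem: a finite family of convex sets in $\mathbb R^k$ has a common point if every subfamily of at most $k+1$ sets has one. Using this theorem to discard scenarios is a known device; see for instance [5].

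**Proposition 7.** *Propositions 4, 5 and 6 also hold with $N=(p_2+1)T$.*

*Proof.* Propositions 5 and 6 use the value of $N$ only through Proposition 4, so it suffices to treat that one. Choose $y^1,\dots,y^S$ as in its proof and put $\theta=1-H_N\omega>0$. In the box $\{\xi\in\mathbb R^{p_2}:\ 0\le\theta\xi\le x^2\}$, consider the following convex sets:

- for each $s$, the set of $\xi$ such that $A_1x^1+A_2\xi+By\ge d^s$ for some $y$ with $0\le\theta y\le y^s$;
- for each row of the system $C_1x^1+C_2\xi\ge b$, the set of $\xi$ satisfying that row.

A subfamily of at most $p_2+1$ sets corresponds to at most $N$ rows of (4). Proposition 1, applied to these rows, gives a point common to the subfamily. By Helly's theorem, all the sets have a common point $\xi$. Then $\hat x=(x^1,\xi)$ belongs to $X$, and in each scenario $d^s$ it has a recourse $y$ with $\theta(\alpha\hat x+\beta y)\le\alpha x+z$. We conclude by (1). □

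With this $N$, the number $\log H_N$ is polynomial in the size of the data. For $p_2=0$ we recover the threshold of Proposition 2.

## References

[1] J. Ayoub and M. Poss. Decomposition for adjustable robust linear optimization subject to uncertainty polytope. *Computational Management Science*, 13:219–239, 2016.

[2] D. Bertsimas and S. Shtern. A scalable algorithm for two-stage adaptive linear optimization. arXiv:1807.02812, 2018.

[3] A. Bhardwaj, V. Narayanan, and A. Pathapati. Exact augmented Lagrangian duality for mixed integer convex optimization. arXiv:2209.13326, 2022.

[4] A. Billionnet, M.-C. Costa, and P.-L. Poirion. 2-Stage robust MILP with continuous recourse variables. *Discrete Applied Mathematics*, 170:21–32, 2014.

[5] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102:25–46, 2005.

[6] M. J. Feizollahi, S. Ahmed, and A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming*, 161:365–387, 2017.

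[7] X. Gu, S. Ahmed, and S. S. Dey. Exact augmented Lagrangian duality for mixed integer quadratic programming. arXiv:1907.00920, 2019.

[8] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

[9] H. Lefebvre and M. Schmidt. Exact augmented Lagrangian duality for nonconvex mixed-integer nonlinear optimization. Optimization Online, 2024.

[10] H. Lefebvre and A. Subramanyam. Correction to: A Lagrangian dual method for two-stage robust optimization with binary uncertainties. arXiv:2411.04307, 2024.

[11] R. R. Meyer. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming*, 7:223–235, 1974.

[12] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
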